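# On the size of the tolerance of discrete systems with respect to transition perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tolerance of a controller, introduced by Meira-Góes, Kang, Lafortune and Tripakis, is the collection of maximal sets of transitions that can be added to the environment without violating a given property. We ask how large this collection can be. Fix an ω-regular specification over state labels and a bound $M$ on the controller's memory. If the specification is not a safety property, the worst-case size of the tolerance over $n$-state environments is $n^{(Mk+o(1))n}$, where $k$ is a positive integer that is computable from the specification. The tolerance can be computed within the same bound, up to a factor polynomial in the number of actions. For safety specifications and memoryless controllers, the worst-case size is $\Theta(b^n)$ for a computable integer $b$. The main step is to show that the smallest $n$-universal graph of a fixed non-safety ω-regular specification has $n^k$ vertices, up to polylogarithmic factors.

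## 1 Introduction

A controller is verified against a model of its environment, and the real environment may have transitions that the model lacks. Meira-Góes, Kang, Lafortune and Tripakis [17] describe what a controller can withstand by its *tolerance* $\Delta$, the collection of maximal sets of extra transitions under which the desired property survives. They prove that $\Delta$ has one element for invariance properties and invariant controllers. For general regular properties they inspect all $2^{n^2|Act|}$ perturbations of an $n$-state system. Later work gives a faster, exponential algorithm for safety properties [16].

Every element of $\Delta$ is a separate case for the designer to examine, and any algorithm that lists $\Delta$ must produce them all. This leads to the following question: *How many maximal perturbations can a controller tolerate, and which feature of the specification decides this number?*

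We show that, outside safety, the answer is governed by one integer. It is the largest number of loops such that repeating any one of them violates the specification, while repeating any mixture of them satisfies it. We call it the *flower number* $k$.

Our contributions, for a fixed ω-regular specification, are as follows:

- For non-safety specifications and fixed memory $M$, the worst-case size of $\Delta$ is $n^{(Mk+o(1))n}$. In particular, the exponent exists and is an integer (Theorem 1).
- For safety specifications and memoryless controllers, the worst-case size is $\Theta(b^n)$ for an integer $b$. Thus the tolerance is either always a singleton or sometimes exponentially large (Theorem 2).
- We determine the size of the smallest universal graphs, up to polylogarithmic factors, without assuming positionality (Theorem 3 and Corollary 1).
- For non-safety specifications and fixed memory, we compute $\Delta$ with the optimal exponent in $n$ (Proposition 2).

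All proofs are in the Appendix.

## 2 Motivating example

A drone patrols $n$ locations, starting from a charging dock. In the model it flies from the dock to any location and then straight back. A perturbation adds other flights.

Suppose the drone must visit the dock infinitely often. A perturbation is tolerable exactly when it creates no cycle that avoids the dock. A maximal such perturbation ranks the other locations linearly and allows every flight that lowers the rank. Hence $|\Delta|=(n-1)!=n^{(1+o(1))n}$.

Now let some locations offer charging and some offer a radio link, and require both infinitely often. There is one ranking for each duty. Our results show that the two can vary almost independently, so the worst case becomes $n^{(2+o(1))n}$.

One might guess that the exponent counts the rankings in the usual correctness proof. However, the usual proof of a parity condition with a hundred priorities has fifty rankings, and its exponent is $1$. There, each ranking matters only among states on which the earlier ones tie. A general specification mixes these two behaviors, and we must measure how much independence remains.

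## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are binary.

**Systems and controllers.** A labeled transition system (LTS) is $T=\langle Q,Act,R,I\rangle$, with finite $Q$ and $Act$, transitions $R\subseteq Q\times Act\times Q$, and a nonempty set $I$ of initial states. To keep a property fixed while the system grows, we equip $T$ with a labeling $\lambda:Q\to\Sigma$ into a fixed finite alphabet.

A controller $f$ with memory $M$ has an initial value $m_0\in[M]$, an update $\mu:[M]\times Q\to[M]$, and an output $\varphi:[M]\times Q\to2^{Act}$. It updates its memory on entering each state, including the first. At state $q$ with memory $m$, it enables the actions in $\varphi(m,q)$. It is *memoryless* if $M=1$. The set $Runs(T|f)$ contains the finite and infinite runs from $I$ that use only enabled actions.

**Specifications.** A *specification* is a nonempty set $L\subseteq\Sigma^+\cup\Sigma^\omega$ whose finite part is regular and whose infinite part is ω-regular. We write $T|f\models L$ if the state labels of every run spell a word of $L$. Since prefixes of runs are runs, we assume without loss of generality that $L$ contains the nonempty prefixes of its words. A temporal formula stands for its models together with their prefixes. We call $L$ a *safety* specification if it contains every infinite word all of whose nonempty finite prefixes it contains.

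**Tolerance** [17]. A perturbation is a set $d\subseteq Q\times Act\times Q$, and $T_d$ is $T$ with transitions $R\cup d$. It is *tolerable* if $T_d|f\models L$. We write $d\preceq d'$ if

- $Runs(T_d|f)\subsetneq Runs(T_{d'}|f)$, or
- these two sets are equal and $d\subseteq d'$.

For $T|f\models L$, the tolerance $\Delta(T,f,L)$ is the set of $\preceq$-maximal tolerable perturbations. Inclusion implies $\preceq$, so its elements are also maximal under inclusion.

**Graphs.** A graph is directed, has vertex labels in $\Sigma$, and has a set of initial vertices. It *satisfies* $L$ if every finite or infinite walk from an initial vertex spells a word of $L$. It is *trim* if all its vertices are reachable from initial ones. The *color* of a vertex consists of its label and whether it is initial. Homomorphisms preserve edges and colors.

The closed loop $T_d|f$ gives a graph on $Q\times[M]$. Its initial vertices are $(q,\mu(m_0,q))$ for $q\in I$. It has an edge $(q,m)\to(q',\mu(m,q'))$ when $(q,a,q')\in R\cup d$ for some $a\in\varphi(m,q)$. Let $G_d$ be its reachable part. Then $d$ is tolerable if and only if $G_d$ satisfies $L$.

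## 4 The size of the tolerance

### 4.1 Worst-case size

**Definition 1.** Let $\tau_L(n,M)$ be the largest value of $|\Delta(T,f,L)|$ over all labeled $n$-state LTSs $T$, with any action set, and all controllers $f$ with memory $M$ such that $T|f\models L$.

**Problem 1.** Given $L$ and $M$, determine the growth of $\tau_L(n,M)$.

Throughout, constants in asymptotic notation may depend on $L$ and $M$.

### 4.2 Flowers

For words $g_1,\dots,g_k$ and $w=i_1\cdots i_m\in[k]^*$, write $g_w=g_{i_1}\cdots g_{i_m}$. Call $w$ *mixed* if it contains two different letters.

**Definition 2.** A *$k$-flower* for $L$ consists of stems $u_1,\dots,u_k\in\Sigma^+$ and petals $g_1,\dots,g_k\in\Sigma^+$, all ending in the same letter, such that for every $i\in[k]$:

- (F1) $u_ig_i^\omega\notin L$;
- (F2) $u_ig_w\in L$ for all $w\in[k]^*$;
- (F3) $u_ig_wg_z^\omega\in L$ for all $w\in[k]^*$ and all mixed $z\in[k]^+$.

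The *flower number* $k(L)$ is the largest $k$ for which a $k$-flower exists, or $0$ if there is none.

Intuitively, the stems lead to one state and the petals are loops at that state. Each petal is a way of failing forever, and alternating it with any other petal removes the failure.

**Example 1.** For $\Box\Diamond q_1\wedge\Box\Diamond q_2$ over $\Sigma=2^{\{q_1,q_2\}}$, let both stems be the letter $\emptyset$, and let $g_1=\{q_2\}\,\emptyset$ and $g_2=\{q_1\}\,\emptyset$. This is a $2$-flower.

**Proposition 1.** *The number $k(L)$ is finite and computable from automata for $L$. It is zero if and only if $L$ is a safety specification. Moreover, $k(L_1\cap L_2)\le k(L_1)+k(L_2)$ whenever $L_1\cap L_2\ne\emptyset$.*

### 4.3 Growth of the tolerance

**Theorem 1.** *Let $L$ be a non-safety specification and let $M\ge1$ be fixed. Then*
$$\log\tau_L(n,M)=M\,k(L)\,n\log n+O(n\log\log n).$$
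*The same holds if tolerance is defined by maximality under inclusion.*

The bound does not depend on the number of actions, and $M$ actions suffice to attain it. The theorem excludes growth rates such as $n^{n/2}$ and $n^{3n/2}$.

For safety specifications the flower number vanishes, and a second integer takes its place.

**Theorem 2.** *For every safety specification $L$ there is a computable integer $b(L)\ge1$ such that*
$$b(L)^{\,n-O(1)}\le\tau_L(n,1)\le b(L)^n.$$

Together, the two theorems decide for which specifications all memoryless controllers have a single maximal perturbation. These are the safety specifications with $b(L)=1$.

## 5 Tolerance and universal graphs

### 5.1 Upper and lower bounds

We use a state-labeled version of the universal graphs of [5].

**Definition 3.** A finite graph is *$n$-universal* for $L$ if it satisfies $L$ and admits a homomorphism from every trim graph that has at most $n$ vertices and satisfies $L$.

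A maximal perturbation can be recovered from a homomorphism of its closed loop into a universal graph.

**Lemma 1.** *If $U$ is $nM$-universal for $L$, then $\tau_L(n,M)\le(|U|+1)^{nM}$.*

Conversely, a $k$-flower lets almost every state choose $k$ independent ranks for each memory value.

**Lemma 2.** *If $L$ has a $k$-flower with $k\ge1$, then $\tau_L(n,M)\ge(n/\log n)^{Mkn}\,2^{-O(n)}$.*

The main difficulty is to show that flowers are the only source of independence.

**Theorem 3.** *Let $k=k(L)\ge1$. There is a constant $D$, depending on $L$, such that $L$ has an $n$-universal graph with $O(n^k\log^Dn)$ vertices. For fixed $L$ it can be built in time polynomial in $n$. Every $n$-universal graph for $L$ has $\Omega((n/\log n)^k)$ vertices.*

The proof gives each vertex a bounded number of ranks, possibly many more than $k$. Each rank is compared only within a certain region of the graph. If the region has $s$ vertices and $s'$ of them share a rank value, that value can be written with $\log(s/s')+O(1)$ bits. This is essentially the length of the interval $(\log s',\log s]$.

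We show that ranks of one vertex whose intervals share a point yield a flower, with one petal per rank. The intervals therefore cover $(0,\log n]$ at most $k$ times, and the vertex needs only $k\log n+O(1)$ bits of rank.

The result transfers to the edge-colored setting of [5]. There, a graph satisfies an objective $\Omega\subseteq C^\omega$ if all its infinite paths do. It is $(n,\Omega)$-universal if it satisfies $\Omega$ and every graph with at most $n$ vertices that satisfies $\Omega$ maps into it.

**Corollary 1.** *For every prefix-independent ω-regular objective $\Omega$ over a finite set of colors, there is a computable integer $k\ge0$ such that the smallest $(n,\Omega)$-universal graph has $n^k$ vertices, up to factors polylogarithmic in $n$.*

### 5.2 Computing the tolerance

Lemma 1 suggests an algorithm: enumerate the maps into a universal graph, form the perturbation that each one allows, and keep the maximal ones.

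**Proposition 2.** *For every fixed non-safety specification $L$ and fixed $M$, the tolerance of a controller with memory $M$ on an $n$-state LTS can be computed in time $n^{(Mk(L)+o(1))n}\,|Act|^{O(1)}$.*

By Lemma 2, no algorithm that lists $\Delta$ can replace $Mk(L)$ by a smaller constant.

## 6 Case study

We evaluate the two integers on common specifications. The alphabet is the set of valuations of the propositions, which are all distinct, and $m\ge1$.

| Specification | Integer | $\tau_L(n,1)$ |
|---|---|---|
| invariance, $\Box p$ | $b=1$ | $1$ |
| $p$ holds at most $m$ times | $b=m+1$ | $\Theta((m+1)^n)$ |
| $\Diamond p$; any parity or Rabin condition that is not a safety property | $k=1$ | $n^{(1+o(1))n}$ |
| generalized Büchi, $\bigwedge_{i\le m}\Box\Diamond q_i$ | $k=m$ | $n^{(m+o(1))n}$ |
| responses, $\bigwedge_{i\le m}\Box(p_i\to\Diamond q_i)$ | $k=m$ | $n^{(m+o(1))n}$ |
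| Streett, $\bigwedge_{i\le m}(\Box\Diamond p_i\to\Box\Diamond q_i)$ | $k=m$ | $n^{(m+o(1))n}$ |
| GR(1) liveness, $\bigwedge_j\Box\Diamond p_j\to\bigwedge_{i\le m}\Box\Diamond q_i$ | $k=m$ | $n^{(m+o(1))n}$ |
| $\bigvee_{i\le m}\big(\Box\Diamond(q\wedge p_i)\wedge\Box\Diamond(q\wedge\neg p_i)\big)$ | $k=2^m$ | $n^{(2^m+o(1))n}$ |

**Safety rows.** The proof of Theorem 2 shows that $b$ is the least possible size of the largest color class in a graph that is $n$-universal for all $n$. For invariance, take the complete graph on the colors that satisfy $p$.

For the second row, record at each vertex the largest number of occurrences of $p$ on an initial walk to it. This gives $b\le m+1$. Conversely, take a path with $m+1$ non-initial $\neg p$-vertices separated by $m$ $p$-vertices. Merging two of the former creates a cycle through $p$, so $b\ge m+1$.

**Standard liveness rows.** Each specification in the third row has the following property: if $u_1g_1^\omega$ and $u_2g_2^\omega$ violate it, so does $u_1(g_1g_2)^\omega$. Hence it has no $2$-flower. The same holds for the next four rows when $m=1$, so Proposition 1 gives $k\le m$ for them. For equality, use the stems $\emptyset$ and the petals $g_i=a_i\,\emptyset$, where $a_i$ makes every proposition true except $q_i$. Thus each GR(1) guarantee raises the exponent by one, while the number of assumptions does not affect it.

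**Last row.** A loop violates the formula exactly when its $q$-positions show at most one valuation of $p_1,\dots,p_m$. Any two petals must therefore show different valuations. The petals $a\,\emptyset$ with $q\in a$ attain the resulting bound $2^m$.

## 7 Related work

Tolerance and the order $\preceq$ come from [17]. The closest later work is [16], which treats safety properties over actions and orders perturbations by inclusion. Its algorithm enumerates subsets of the product of environment, controller and property, and so gives an exponential upper bound in that setting. Lemma 1 extends this idea from safe sets to universal graphs. Shih et al. [19] reduce the search by first restricting the candidate transitions. These works do not determine the worst-case size of the tolerance beyond invariance.

Colcombet, Fijalkow, Gawrychowski and Ohlmann [5] develop finite universal graphs, and the use of edge-maximal graphs, for positional objectives. For parity, nearly tight size bounds are known [6, 10]. For Rabin conditions, see [11, 15]. These results track the dependence on the number of priorities or pairs, which ours do not. Casares and Ohlmann [4] go beyond positionality, but measure the antichains of ordered, generally infinite, universal graphs in order to characterize memory. We know of no earlier result that determines the size exponent for all ω-regular specifications.

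Several of our tools are borrowed. Writing ranks with weight-dependent codes follows Jurdziński and Lazić [10], and the code itself is that of Gilbert and Moore [8]. Threads are modeled on size-change termination [14]. Atoms and anchors are inspired by supports in sets with ordered atoms [3]. Theorem 2 uses the standard properties of graph cores [9]. Loops that lose separately and win together appear in memory lower bounds for Muller games [7], and their absence is related to Kopczyński's concavity [12].

Finally, jumps in growth rates are known for hereditary classes of structures [2, 13]. Those results do not apply directly here, because maximality is not preserved when states are deleted.

## 8 Conclusion

For a fixed non-safety ω-regular specification and fixed memory $M$, the worst-case size of the tolerance is $n^{(Mk+o(1))n}$, where $k$ is the flower number. The same integer gives the size of universal graphs and the worst-case cost of listing the tolerance. For safety specifications and memoryless controllers, the size is $\Theta(b^n)$ with $b$ an integer.

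**Limitations and future work.** Our bounds concern the worst case over all environments. The systems in Lemma 2 may have several initial states and have no nominal transitions, and a particular model may have a much smaller tolerance. The hidden constants depend on a finite semigroup for $L$ and can be large. We have not determined the base of the exponential for safety specifications when $M\ge2$, or the complexity of computing $k(L)$ from a formula.

## Appendix

We use the following standard facts [18].

- There is a computable morphism $\eta$ from $\Sigma^+$ onto a finite semigroup such that membership of $u$ in $L$ depends only on $\eta(u)$, and membership of $ug^\omega$ only on $(\eta(u),\eta(g))$. We fix such an $\eta$.
- A nonempty ω-regular language contains an ultimately periodic word. Hence a finite graph satisfies $L$ as soon as its finite and its ultimately periodic initial walks spell words of $L$.
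- In a finite monoid $S$, every element $s$ has an idempotent power $s^\#$. Write $s\le_{\mathcal J}s'$ if $s\in Ss'S$. The $\mathcal J$-classes are the classes of this preorder, and the $\mathcal L$-classes are those of the relation $Ss=Ss'$. If $s's$ and $s$ lie in one $\mathcal J$-class, they lie in one $\mathcal L$-class (*stability*). Two idempotents in one $\mathcal J$-class can be written as $ss'$ and $s's$ with $s,s'$ in that class (*conjugacy*).

Let $\mathrm{used}(d)$ be the set of transitions that occur in runs of $T_d|f$. If $d\preceq d'$, then $\mathrm{used}(d)\subseteq R\cup d'$.

### A.1 Proof of Proposition 1

If $\eta(g_i)=\eta(g_j)$ with $i\ne j$, then $u_i(g_ig_j)^\omega\in L$ implies $u_ig_i^\omega\in L$. So the petals have distinct images, and $k(L)$ is at most the size of the semigroup. Conditions (F1)–(F3) depend only on the images of the stems and petals. The sets of values $\eta(g_w)$ for all nonempty $w$, and for mixed $w$, are computable, being images of regular languages. A finite search therefore finds $k(L)$.

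A flower gives a word $u_1g_1^\omega\notin L$ whose prefixes are in $L$, so $L$ is not safety. Conversely, the infinite words with this property form an ω-regular set. If it is nonempty, it contains some $ug^\omega$, and $(ug,g)$ is a $1$-flower.

Finally, take a flower for $L_1\cap L_2$. The indices with $u_ig_i^\omega\notin L_1$ form a flower for $L_1$, and the others form one for $L_2$. ∎

### A.2 Proof of Lemma 1

Let $\psi$ be a color-preserving partial map from $Q\times[M]$ to $U$ that is defined on all initial vertices. Let $d_\psi$ contain $(q,a,q')$ when the following holds: for every $m$ such that $\psi(q,m)$ is defined and $a\in\varphi(m,q)$, the vertex $\psi(q',\mu(m,q'))$ is defined and is a successor of $\psi(q,m)$.

If $R\subseteq d_\psi$, then $\psi$ restricts to a homomorphism $G_{d_\psi}\to U$, so $d_\psi$ is tolerable.

Now let $d$ be tolerable and maximal under inclusion, and choose a homomorphism $\psi:G_d\to U$. Then $R\cup d\subseteq d_\psi$, and hence $d=d_\psi$. There are at most $(|U|+1)^{nM}$ maps $\psi$. ∎

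### A.3 Proof of Lemma 2

Replacing $u_i$ by $u_ig_i$ and then $g_i$ by $g_ig_i$ gives a flower whose words have length at least two. Let $\sigma$ be their last letter and let $N=\lceil n/\log n\rceil$. For large $n$, build an LTS with the following states:

- for $m\in[M]$ and $i\in[k]$, a sequence $A_{m,i}$ of states spelling $u_i$ without its last letter, the first of them initial;
- for $i\in[k]$ and $j\in[N]$, a sequence $C_{i,j}$ of states spelling $g_i$ without its last letter;
- a set $H$ of $n-O(N)$ *hubs*, labeled $\sigma$, with one distinguished hub $v^*$.

Let $Act=[M]$ and $R=\emptyset$. The controller remembers the index $m$ of the sequence in which the run began, and enables only action $m$.

Take a map $\rho:[M]\times H\times[k]\to\{0,\dots,N\}$ with $\rho(m,v^*,i)=N$ for all $m,i$. For each $m$, the perturbation $d_\rho$ has these transitions with action $m$:

- those along each $A_{m,i}$ and each $C_{i,j}$;
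- from the end of each $A_{m,i}$ to every hub;
- from a hub $v$ to the start of $C_{i,j}$ if $\rho(m,v,i)\ge j$;
- from the end of $C_{i,j}$ to a hub $v$ if $\rho(m,v,i)<j$.

Every finite run spells a prefix of some $u_ig_w$, which is in $L$ by (F2). Passing from hub to hub through $C_{i,j}$ strictly lowers $\rho(m,\cdot,i)$. So every closed walk uses two different values of $i$, and (F3) shows that $d_\rho$ is tolerable. Because of $v^*$, all its transitions are used. Thus some element of $\Delta$ contains $d_\rho$.

If $\rho\ne\rho'$, then, after exchanging them if needed, $\rho(m,v,i)\ge j>\rho'(m,v,i)$ for some $m,v,i,j$. The union $d_\rho\cup d_{\rho'}$ has a loop from $v$ through $C_{i,j}$, and so a run spelling $u_ig_i^\omega\notin L$. No element of $\Delta$ contains both. Therefore
$$|\Delta|\ge(N+1)^{Mk(|H|-1)}\ge(n/\log n)^{Mkn}\,2^{-O(n)}.\qquad∎$$

### A.4 Proof of Theorem 3

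The lower bound follows from Lemmas 1 and 2 with $M=1$. For the upper bound, we build an infinite graph of rank vectors and then select a small finite part of it.

#### Step 1: sorts and levels

A *sort* is a triple $t=(\sigma,\iota,X)$ with $\sigma\in\Sigma$, $\iota\in\{0,1\}$ and $X\subseteq\eta(L\cap\Sigma^*\sigma)$, where $\eta(\sigma)\in X$ if $\iota=1$. The finite graph $W_0$ has the sorts as vertices. The sort $t$ has label $\sigma$, is initial if $\iota=1$, and has an edge to $(\sigma',\iota',X')$ if $X\eta(\sigma')\subseteq X'$.

The *trace* of a walk is its label word without the first letter. A walk $\pi$ of positive length from $t$ to $t'$ with trace $g$ has *value* $[\pi]=(t,\eta(g),t')$. Values multiply by concatenation. Adjoin a zero for products whose sorts do not match, and an identity $1$ as the value of walks of length zero. This gives a finite monoid $S$. In a graph with a homomorphism to $W_0$, vertices and walks inherit sorts and values.

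Call $(t,\eta(g),t)\in S$, with $t=(\sigma,\iota,X)$, *bad* if $ug^\omega\notin L$ for some $u$ with $\eta(u)\in X$. No other elements are bad. A closed walk is bad if its value is. We record two facts.

**(A)** *A finite graph that maps to $W_0$ without bad closed walks satisfies $L$.* Indeed, an initial walk that spells $u$ and ends in sort $(\sigma,\iota,X)$ has $\eta(u)\in X$. So $u\in L$, and $ug^\omega\in L$ for the trace $g$ of every closed walk of positive length at its end.

**(B)** *A trim graph $G$ satisfying $L$ has a homomorphism $\phi_0$ to $W_0$ under which it has no bad closed walk.* Give $v$ its own color and the set $X$ of all $\eta(u)$ such that an initial walk to $v$ spells $u$.

An element $s$ is bad if and only if $s^\#$ is. Also, if $ss'$ is bad then so is $s's$, since $u(gg')^\omega=ug(g'g)^\omega$ and a walk with trace $g$ carries the set $X$ of its first sort into that of its last. By conjugacy, if one idempotent of a $\mathcal J$-class is bad, all are.

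List the $\mathcal J$-classes with bad idempotents as $J_1,\dots,J_\nu$, so that $J_j\le_{\mathcal J}J_i$ implies $j\le i$. A closed walk $\pi$ has *level* $i$ if $[\pi]^\#\in J_i$. It is bad if and only if it has a level.

Let $\Lambda_i$ be the set of $\mathcal L$-classes in $J_i$, and let $D=\sum_i|\Lambda_i|$. For $\ell\in\Lambda_i$ and $s\in S$, choose $s'\in\ell$ and let $\ell s$ be the $\mathcal L$-class of $s's$, provided that $s's\in J_i$. This does not depend on $s'$ and defines a partial right action. Stability gives:

**(C)** *If $s\le_{\mathcal J}J_i$ and $\ell s$ is defined, then $s\in J_i$ and $\ell s$ is the $\mathcal L$-class of $s$.*

#### Step 2: the graphs $W_i$

Suppose $W_{i-1}$ is defined. Let $\Pi_i$ be the directed graph on $W_{i-1}\times\Lambda_i$ with an edge $(y,\ell)\to(y',\ell[yy'])$ whenever $yy'$ is an edge and $\ell[yy']$ is defined. A *component* is a strongly connected component of $\Pi_i$, possibly a single vertex. A *thread* over a walk $y_0\cdots y_m$ is a walk $(y_0,\ell_0)\cdots(y_m,\ell_m)$ of $\Pi_i$ that stays in one component. A walk is a thread if and only if each of its edges is.

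The vertices of $W_i$ are the triples $(y,r,Y)$, where $y\in W_{i-1}$, $r:\Lambda_i\to\mathbb Q$, and $Y$ assigns to each $\ell\in\Lambda_i$ a set with $1\in Y(\ell)\subseteq S\setminus J_i$. The color is that of $y$. There is an edge $(y,r,Y)\to(y',r',Y')$ if $yy'$ is an edge and every thread $(y,\ell)(y',\ell')$ satisfies
$$r(\ell)>r'(\ell'),\qquad\text{or}\qquad r(\ell)=r'(\ell')\ \text{ and }\ [yy']\,Y'(\ell')\subseteq Y(\ell).\tag{1}$$
Projection to $y$ is a homomorphism $W_i\to W_{i-1}$.

**Claim 1.** *$W_i$ has no closed walk of level at most $i$.*

*Proof.* Lower levels are excluded by projection and induction. Repeat a closed walk of level $i$ until its value is an idempotent $e\in J_i$. Let $\ell$ be the $\mathcal L$-class of $e$. Then $\ell e=\ell$, so the projected walk lifts to a closed walk of $\Pi_i$, which is a thread. Along it the rank in (1) never increases and returns to its initial value, so it is constant. Then (1) gives $e\in eY(\ell)\subseteq Y(\ell)$, although $Y(\ell)$ avoids $J_i$. ∎

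The *atoms* of a vertex of $W_i$ are the rational numbers that occur in it, at any of the stages $1,\dots,i$. For $\alpha:\mathbb Q\to\mathbb Q$, let $\alpha x$ be the vertex obtained by applying $\alpha$ to all atoms of $x$. By induction, every increasing bijection of $\mathbb Q$ acts as a sort-preserving automorphism of each $W_i$ and each $\Pi_i$. A strictly increasing map on a finite set extends to such a bijection. Hence:

**(D)** *Applying one strictly increasing map to the atoms of both ends of an edge of $W_{i-1}$ gives an edge whose threads have the same pairs $(\ell,\ell')$.*

An *anchor* of a component $Z$ is a rational number that is an atom of $y$ for every $(y,\ell)\in Z$.

#### Step 3: mapping a finite graph

There are countably many components over all stages. Fix distinct integers $\gamma_Z$ for them, independently of the graph to be mapped.

Let $G$ be trim, satisfy $L$, and have at most $n$ vertices. Starting from (B), we lift $\phi_{i-1}:G\to W_{i-1}$ to $\phi_i:G\to W_i$. A thread over a walk of $G$ means a thread over its image.

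For $v\in G$ and $\ell\in\Lambda_i$, consider the walks from $v$ that carry a thread starting with $\ell$. Let $h(v,\ell)$ be the largest number of non-overlapping segments with value in $J_i$ in such a walk. Consecutive segments may share an endpoint.

This number is finite. Otherwise two segments of one walk would start at the same vertex of $G$ with the same class $\ell'$. Between these starts lies a closed walk of $G$ with value $s\le_{\mathcal J}J_i$ and $\ell's=\ell'$. By (C), $s^\#\in J_i$, contrary to (B).

Since threads concatenate, $h$ never increases along a thread, and it strictly decreases along a thread over a walk with value in $J_i$. Let $Y_v(\ell)$ be the set of values of the walks from $v$ that carry a thread starting with $\ell$ along which $h$ is constant. Then $1\in Y_v(\ell)\subseteq S\setminus J_i$, and (1) holds on every edge of $G$ with $h(v,\cdot)$ as the rank. Condition (1) compares ranks only within a component. We may therefore recode $h$ by a separate strictly increasing map in each component.

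Let $\mathrm{wt}(Z)$ be the number of vertices $v$ such that $(\phi_{i-1}(v),\ell)\in Z$ for some $\ell$. Let $\mathrm{wt}(Z,j)$ count those for which some such $\ell$ has $h(v,\ell)=j$. Then $\sum_j\mathrm{wt}(Z,j)\le D\,\mathrm{wt}(Z)$.

For the values $j$ with $\mathrm{wt}(Z,j)>0$, place disjoint open intervals of lengths $\mathrm{wt}(Z,j)/(D\,\mathrm{wt}(Z))$ inside $(\gamma_Z,\gamma_Z+1)$, in increasing order of $j$. In the interval for $j$, choose a dyadic number $c(Z,j)$ whose fractional part has at most
$$\log\frac{\mathrm{wt}(Z)}{\mathrm{wt}(Z,j)}+\log D+1\tag{2}$$
binary digits. Set $r_v(\ell)=c(Z,h(v,\ell))$, where $Z$ is the component of $(\phi_{i-1}(v),\ell)$. Then $\phi_i(v)=(\phi_{i-1}(v),r_v,Y_v)$ is a homomorphism.

Different pairs $(Z,j)$ give different numbers. For $c=c(Z,j)$ we can thus write $Z_c=Z$ and $\mathrm{wt}(c)=\mathrm{wt}(Z,j)$, and call $i$ the *stage* of $c$. The weight $\mathrm{wt}(c)$ is exactly the number of vertices $v$ for which $c$ is an atom of $\phi_\nu(v)$. Consequently
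$$1\le\mathrm{wt}(c)\le\mathrm{wt}(Z_c)\le n,\qquad \mathrm{wt}(Z_c)\le\mathrm{wt}(c')\ \text{ for every anchor }c'\text{ of }Z_c.\tag{3}$$

#### Step 4: from an atom to a petal

The next claim finds a bad loop that can be traversed whenever one chosen atom decreases and its anchors stay fixed. All other atoms may move slightly in either direction.

**Claim 2.** *Let $v\in G$ have sort $t$. Let $c$ be an atom of stage $i$ of $x=\phi_i(v)$ with $\mathrm{wt}(c)<\mathrm{wt}(Z_c)$. There are $\varepsilon>0$ and a word $g$, the trace of a closed walk at $t$, such that $(t,\eta(g),t)$ is an idempotent of $J_i$ and the following holds. If $\alpha,\beta:\mathbb Q\to\mathbb Q$ move every number by less than $\varepsilon$, fix the anchors of $Z_c$, and satisfy $\alpha(c)>\beta(c)$, then $W_i$ has a walk from $\alpha x$ to $\beta x$ with trace $g$.*

*Proof.* Write $x=(y,r,Y)$, $c=r(\ell)$ and $Z=Z_c$, so that $(y,\ell)\in Z$. Since $\mathrm{wt}(c)<\mathrm{wt}(Z)$, the function $h$ takes at least two values in $Z$, one of them positive. So $Z$ contains a thread over a walk with value in $J_i$.

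By strong connectivity, there is a closed thread at $(y,\ell)$ over a closed walk $\pi=y_0\cdots y_m$ of $W_{i-1}$ such that:

1. $\pi$ begins with the image of a walk of $G$ that attains $h(v,\ell)$;
2. $\pi$ has a segment with value in $J_i$;
3. for every atom $a$ of $y$ that is not an anchor of $Z$, there is an index $j_a$ such that $a$ is not an atom of $y_{j_a}$.

By repeating $\pi$ we may assume that $[\pi]$ is idempotent. By (C), $[\pi]\in J_i$ and its $\mathcal L$-class is $\ell$. Let $g$ be the trace of $\pi$.

Consider any thread over the whole of $\pi$, from $\ell_0$ to $\ell_m$. By (C), $\ell_m=\ell$, so the thread lies in $Z$. By property 1, $h(v,\ell_0)\ge h(v,\ell)$. Thus every such thread satisfies
$$r(\ell_0)\ge c=r(\ell_m).\tag{4}$$

Choose $\varepsilon>0$ at most half the distance between any two distinct atoms that occur in $x$ or $\pi$. Given $\alpha$ and $\beta$, obtain $y'_j$ from $y_j$ as follows. Replace each non-anchor atom $a$ of $y$ by $\alpha(a)$ if $j<j_a$, and by $\beta(a)$ if $j>j_a$. Leave all other atoms unchanged. Since $0<j_a<m$, we have $y'_0=\alpha y$ and $y'_m=\beta y$.

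An atom that occurs in both $y_j$ and $y_{j+1}$ receives the same replacement in both, because $a$ is absent from $y_{j_a}$. Each edge is therefore changed by a single map, which is strictly increasing by the choice of $\varepsilon$. By (D), $\pi'=y'_0\cdots y'_m$ is a walk with trace $g$, and its threads have the same sequences of classes as those of $\pi$.

It remains to choose ranks $r_j$ over $\pi'$. Put $r_0=\alpha\circ r$ and $r_m=\beta\circ r$. By (4), every thread over the whole of $\pi'$ satisfies
$$r_0(\ell_0)\ge\alpha(c)>\beta(c)=r_m(\ell_m).$$

The threads over the individual edges form a finite acyclic graph on the pairs $(j,\ell')$. The values assigned so far strictly decrease between any two assigned pairs joined by a path. Since $\mathbb Q$ is dense and has no endpoints, we can assign the other pairs one at a time while keeping this property. The first alternative of (1) then holds on every thread edge. Hence the vertices $(y'_j,r_j,Y)$ form the required walk. ∎

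#### Step 5: from overlapping weights to a flower

**Claim 3.** *For every $v\in G$ and every real $\theta$, the set*
$$A_\theta=\{c\text{ an atom of }\phi_\nu(v):\ \mathrm{wt}(c)<\theta\le\mathrm{wt}(Z_c)\}$$
*has at most $k$ elements.*

*Proof.* Write $A=A_\theta$, and let $t=(\sigma,\iota,X)$ be the sort of $v$. No $c'\in A$ is an anchor of $Z_c$ for any $c\in A$, since (3) would give $\theta\le\mathrm{wt}(Z_c)\le\mathrm{wt}(c')<\theta$.

For each $c\in A$, take the word $g_c$ from Claim 2, and take one $\varepsilon$ that works for all of them. The element $(t,\eta(g_c),t)$ is bad, so there is a word $u_c$ with $\eta(u_c)\in X$ and $u_cg_c^\omega\notin L$. By the definition of a sort, we can choose $u_c$ to end in $\sigma$, as $g_c$ does. We show that these words form a flower indexed by $A$.

Condition (F1) holds by construction. Since $X\eta(g_c)\subseteq X$, we have $\eta(u_cg_w)\in X$ for all $w\in A^*$, which gives (F2). For (F3), it now suffices to show that $(t,\eta(g_z),t)$ is not bad when $z=c_1\cdots c_m\in A^+$ is mixed.

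Choose maps $\alpha_0,\dots,\alpha_m$, with $\alpha_m=\alpha_0$, that fix all numbers outside $A$, move those in $A$ by less than $\varepsilon$, and satisfy
$$\alpha_{j-1}(c_j)>\alpha_j(c_j)\qquad(1\le j\le m).$$
Such maps exist. For a fixed $c$, the inequalities on the numbers $\alpha_j(c)$ correspond to edges of a directed cycle of length $m$. At least one edge is missing because $z$ is mixed, so the inequalities can be satisfied in any open interval.

These maps fix the anchors of every $Z_c$ with $c\in A$. Let $i$ be the least stage among $c_1,\dots,c_m$. Claim 2, followed by projection, gives a walk in $W_i$ from $\alpha_{j-1}\phi_i(v)$ to $\alpha_j\phi_i(v)$ with trace $g_{c_j}$, for each $j$. Together they form a closed walk of $W_i$ with value $(t,\eta(g_z),t)$.

This value has a factor in $J_i$. If it were bad, its level would therefore be at most $i$, contradicting Claim 1. So (F3) holds, and $|A|\le k$. ∎

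#### Step 6: counting

For every $v\in G$, summing over the distinct atoms of $\phi_\nu(v)$ and using Claim 3 gives
$$\sum_c\ln\frac{\mathrm{wt}(Z_c)}{\mathrm{wt}(c)}=\int_1^n|A_\theta|\,\frac{d\theta}{\theta}\le k\ln n.$$
By (2), their fractional parts have at most $B=k\log n+O(1)$ digits in total, where the constant depends only on $L$.

Call a vertex of $W_\nu$ *short* if both of the following hold:

- at every stage, each rank $r(\ell)$ is a dyadic number in $(\gamma_Z,\gamma_Z+1)$, where $Z$ is the component of $(y,\ell)$;
- the fractional parts of its distinct atoms have at most $B$ digits in total.

Let $U_n$ be the subgraph of $W_\nu$ induced by the short vertices. It does not depend on $G$, and $\phi_\nu$ maps $G$ into it.

A short vertex is determined by its sort, its sets $Y(\ell)$, the pattern of equalities among its $D$ ranks, and the fractional parts of its distinct atoms. Indeed, the integer parts can be recovered stage by stage. The first three items have $O(1)$ possibilities. The last is a list of at most $D$ bit strings of total length at most $B$. Hence
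$$|U_n|=O\big((B+1)^D2^B\big)=O(n^k\log^Dn).$$
By Claim 1 and (A), $U_n$ satisfies $L$. It is therefore $n$-universal.

Finally, adjacency in $W_i$ and the relation of lying in one component of $\Pi_i$ are invariant under increasing bijections. They depend only on the finite data and the relative order of the atoms involved, so for fixed $L$ they are given by finite tables. We can list the projections of short vertices stage by stage, choosing the integers $\gamma_Z$ as components are met. This takes time polynomial in $n$. ∎

### A.5 Proof of Theorem 1

By Proposition 1, $k=k(L)\ge1$. Lemma 1 and Theorem 3 give
$$\log\tau_L(n,M)\le nM\big(k\log n+O(\log\log n)\big),$$
and Lemma 2 gives the matching lower bound. The proof of Lemma 1 counts all inclusion-maximal tolerable perturbations, and these include the elements of $\Delta$. Both bounds therefore hold for either order. ∎

### A.6 Proof of Theorem 2

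Every finite initial walk of $W_0$ spells a word of $L$. Since $L$ is safety, $W_0$ satisfies $L$, and by (B) it is $n$-universal for all $n$. Let $U$ be a graph with the fewest vertices that is $n$-universal for all $n$. A finite graph has this property exactly when it satisfies $L$ and the reachable part of $W_0$ maps into it. So $U$ is computable.

By minimality, $U$ is trim and every endomorphism of $U$ is surjective, hence an automorphism. Let $b$ be the largest number of vertices of $U$ with one color.

*Upper bound.* Let $f$ be memoryless. For each $d\in\Delta$, choose a homomorphism $G_d\to U$ and extend it, preserving colors, to all states whose color occurs in $U$. There are at most $b^n$ such maps.

Suppose $d,d'\in\Delta$ receive the same map, and put $d''=\mathrm{used}(d)\cup\mathrm{used}(d')$. Every run of $T_{d''}|f$ follows edges of $G_d\cup G_{d'}$. This is clear for transitions of $d''$. An enabled transition of $R$ gives an edge of whichever graph contains its source, because $f$ is memoryless. So $G_{d''}$ maps to $U$, and $d''$ is tolerable.

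The runs under $d''$ include those under $d$ and under $d'$. By maximality, all three sets of runs are equal. Induction on the length of a run shows that $d\cup d'$ has the same runs too, as in [17, Proposition 1]. It is therefore tolerable, and $d=d\cup d'=d'$. Hence $|\Delta|\le b^n$. This argument works with any graph that is $n$-universal for all $n$ in place of $U$.

*Lower bound.* Let $y_1,\dots,y_b$ be distinct vertices of $U$ with one color. Regard $U$ as an LTS with one action, always enabled. Add a set $H$ of $n-|U|$ isolated states of that color.

For $\rho:H\to[b]$, let $d_\rho$ give each $v\in H$ the predecessors and successors of $y_{\rho(v)}$ in $U$, and a self-loop if $y_{\rho(v)}$ has one. The perturbed system is trim and maps to $U$. So $d_\rho$ is tolerable, and some element of $\Delta$ contains it.

Suppose one element contains both $d_\rho$ and $d_{\rho'}$, with $\rho(v)\ne\rho'(v)$. The graph on $U\cup\{v\}$ with both sets of edges at $v$ is trim and satisfies $L$, so it maps to $U$. After composing with an automorphism, we may assume that this map fixes $U$. Let $y$ be the image of $v$.

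One of $y_{\rho(v)}$ and $y_{\rho'(v)}$ differs from $y$. Sending that vertex to $y$ and fixing all others is a non-surjective endomorphism of $U$, a contradiction. Hence $|\Delta|\ge b^{\,n-|U|}$. ∎

### A.7 Proof of Corollary 1

Let $\Sigma=C\cup\{\bullet\}$. Let $L$ contain the finite words that start with $\bullet$ and alternate between $\bullet$ and $C$, together with the words ${\bullet}c_1{\bullet}c_2\cdots$ such that $c_1c_2\cdots\in\Omega$. Put $k=k(L)$.

To *contract* a graph, keep its $\bullet$-vertices and draw a $c$-edge for each two-step walk through a vertex labeled $c$. By prefix independence, the contraction of a trim graph satisfying $L$ satisfies $\Omega$.

Let $G$ be an edge-colored graph that satisfies $\Omega$ and has at most $n$ vertices. Make its vertices initial with label $\bullet$. Route all $c$-edges that enter a vertex $v$, if there are any, through one new vertex labeled $c$. The result is trim, satisfies $L$, and has at most $(1+|C|)n$ vertices. Hence contracting the reachable part of a $(1+|C|)n$-universal graph for $L$ gives an $(n,\Omega)$-universal graph. Theorem 3, or the graph $W_0$ when $k=0$, gives the upper bound.

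For the lower bound, let $k\ge1$. If the words of a flower end in a letter of $C$, every petal has the form ${\bullet}g_i'$, and the words $u_i{\bullet}$ and $g_i'{\bullet}$ also form a flower. So we may assume that they end in $\bullet$.

Contract the graphs $G_{d_\rho}$ of Lemma 2, with $M=1$. They satisfy $\Omega$ and share one vertex set. Since the petals were doubled, each $C_{i,j}$ contains a $\bullet$-vertex. The union of two different contractions therefore still contains the violating loop found in that proof. So no single map sends two of them homomorphically into a graph satisfying $\Omega$. An $(n,\Omega)$-universal graph $U$ must thus have $|U|^n\ge(n/\log n)^{kn}2^{-O(n)}$. ∎

### A.8 Proof of Proposition 2

Build $U_{nM}$ and list the perturbations $d_\psi$ from the proof of Lemma 1. This list has $n^{(Mk+o(1))n}$ entries and includes all of $\Delta$. We claim that a tolerable $d$ belongs to $\Delta$ if and only if:

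1. no $d\cup\{\delta\}$ with $\delta\notin d$ is tolerable; and
2. no tolerable perturbation of the form $\mathrm{used}(d)\cup\{\delta\}$ uses a transition outside $\mathrm{used}(d)$.

Both conditions are necessary, since a failure gives a tolerable perturbation strictly above $d$.

Conversely, suppose $d\preceq d'$ with $d'\ne d$ tolerable. If the two have the same runs, then $d\subsetneq d'$ and condition 1 fails. Otherwise take a shortest run under $d'$ that is not a run under $d$. Its last transition $\delta$ is outside $R\cup d$. The set $\mathrm{used}(d)\cup\{\delta\}$ lies in $R\cup d'$, so it is tolerable, and it uses $\delta$. Thus condition 2 fails.

For fixed $L$, tolerability and both conditions can be tested in polynomial time by reachability and automata-based model checking [1]. We keep the entries that pass and remove duplicates by sorting. ∎
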